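# Gradient Descent Trains Single-Head Orthogonal Self-Attention at Fixed Width and Nearly Minimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Self-Attention (OSA) was proposed for training Transformers without skip connections or normalisation, but its existing guarantees stop at initialisation. We prove that gradient descent trains deep OSA networks, with depth as the only source of overparametrisation.

We study single-head, attention-only networks of fixed width, with frozen orthogonal value-output weights and Gaussian query-key weights of scale $\alpha$. The $m$ training sequences are well-conditioned, have a common rank $r\ge3$ with $r\neq4$, and have $\delta$-separated Gram matrices. Suppose that the depth satisfies $L\ge Cm\log^7L/\min(1,\alpha\delta)^2$, where $C$ depends only on the width and the conditioning of the inputs. Then, with high probability, gradient descent on the geodesic loss keeps the parameter Jacobian well-conditioned and converges linearly to zero loss. This holds for all targets compatible with the conservation laws of the architecture. For $\alpha\ge1/\delta$, the depth is optimal up to the constant and the logarithms.

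For the squared loss, we obtain expected average loss $\epsilon$ with a constant that also depends on $\epsilon$. In contrast, near-identity initialisation, $\alpha\le L^{-1/2}$, gives a condition number that is at least stretched-exponential in $m$ with high probability.

## 1 Introduction

Skip connections make deep networks easy to train, but they may also prevent networks from using their depth (Veit et al., 2016). This has motivated a search for architectures that can be trained without them (Martens et al., 2021; He et al., 2023; Ji et al., 2025). Transformers are a difficult case, since softmax attention without skip connections collapses the rank of the token representations (Dong et al., 2021).

Zhang and Martens (2026) address this with *Orthogonal Self-Attention (OSA)*, whose attention matrix is the exponential of a skew-symmetric matrix. They show that a single-head OSA-only network preserves rank at every depth. They also show that one head has a well-conditioned input-output Jacobian when the attention scale $\alpha$ is small. To pass from there to trainability, they assume, following Ji et al. (2025), that the network Jacobian is conditioned no worse than its worst block. Whether gradient descent actually trains such a network is left open.

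Existing convergence theory does not settle this, because it relies on width. This is true of the neural tangent kernel approach (Jacot et al., 2018), including its versions with nearly minimal parameter count (Bombari et al., 2022) and for Transformers (Wu et al., 2023). It is also true of the local convergence theorem of Barboni et al. (2026) for infinitely deep and wide Transformers. At fixed width, control theory shows that interpolating weights exist in deep residual models (Cuchiero et al., 2020; Marcotte and Bruna, 2026), but not that training finds them. Gassiat and Suciu (2024) study gradient flow from random initialisation when a layer has fewer parameters than there are constraints. In that regime, they prove convergence when the underlying Lie algebra is step-2 nilpotent.

In this work, we prove global convergence for the single-head OSA-only network when its query-key weights are trained. The width is fixed and can be as small as three. Under the data assumptions of Section 2.1, and for large enough $\alpha$, depth $m\,\mathrm{polylog}(m)$ suffices to fit $m$ sequences by gradient descent on the geodesic loss. Depth of order $m$ is necessary for any algorithm. The training is not lazy in the sense of Chizat et al. (2019): the linearised network cannot fit any admissible target other than its initial output. We also show that initialising close to the identity, so that the network resembles a residual one, makes the network Jacobian badly conditioned.

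The closest earlier analysis comes from quantum computing. Kiani et al. (2020) observed numerically that gradient descent learns a unitary matrix once the number of parameters reaches the dimension of the group. You et al. (2022) proved that variational eigensolvers approximately follow a Riemannian gradient flow, given polynomially many parameters and Haar-random gates between the trainable ones. We adopt their idea of controlling a kernel in a frame that moves with the output. In our setting, the required randomness must be produced by weights that all samples share, and we need a nearly linear bound. At infinite width, depth is already known to improve kernel conditioning (Xiao et al., 2020; Agarwal et al., 2021).

Our main tool is a restricted isometry theorem for *paths* of vectors. It uses Maurey's empirical method (Pisier, 1981) and the level-set arguments developed for subsampled Fourier matrices (Bourgain, 2014; Haviv and Regev, 2016), which build on Rudelson and Vershynin (2008). Our results concern the training loss only, and they do not cover multiple heads or interleaved MLP blocks.

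## 2 Deep OSA Networks

For an input $X\in\mathbb R^{N\times d}$ with $N$ tokens, we define $F_\theta(X)=X^{(L)}$ by

$$X^{(0)}=X,\qquad X^{(l)}=\exp\!\big(X^{(l-1)}W_l\,X^{(l-1)\top}\big)\,X^{(l-1)}O_l .$$

The value-output matrices $O_l$ are orthogonal and frozen. The trainable parameters are $\theta=(W_1,\dots,W_L)\in\mathfrak w^L$, where $\mathfrak w$ is the space of skew-symmetric $d\times d$ matrices. The initialisation $\theta_0$ has $W_l=\alpha Z_l$, where the $Z_l$ are independent standard Gaussians on $\mathfrak w$.

In the notation of Zhang and Martens (2026), $W_l$ is a multiple of $W^Q(W^K)^\top-W^K(W^Q)^\top$. Freezing $W^K$ at an orthogonal matrix and training a Gaussian $W^Q$ gives exactly our dynamics, after rescaling $\alpha$ and the step size.

Let $\bar O_l=O_1\cdots O_l$. The matrices $X^{(l)}\bar O_l^\top$ obey the same recursion with identity value-output matrices and weights $\bar O_{l-1}W_l\bar O_{l-1}^\top$. This change of weights is an isometry, so it preserves both the initialisation and gradient descent. We therefore take $O_l=I$ from now on.

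We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the operator norm, and $*$ for the adjoint.

### 2.1 Data Assumptions

All our theorems assume that $L\ge3$ and that the inputs $X_1,\dots,X_m$, with $m\ge2$, satisfy the following.

1. Every $X_i$ has rank $r$, where $r\ge3$ and $r\ne4$, and its non-zero singular values lie in $[\beta,1]$.
2. The Gram matrices $G_i=X_i^\top X_i$ satisfy $\|G_i-G_j\|_2\ge\delta$ for $i\ne j$, where $0<\delta\le1$.

Generic inputs have $r=\min(N,d)$, and the upper bound on the singular values is a choice of scale. The restriction on $r$ makes the Lie algebra $\mathfrak g=\mathfrak{so}(r)$ simple. Distinct Gram matrices are necessary: if $G_i=G_j$, then $X_j=AX_i$ for some orthogonal $A$, and $F_\theta(X_j)=AF_\theta(X_i)$ for every $\theta$.

We set

$$D=\dim\mathfrak g,\qquad p=\dim\mathfrak w,\qquad \gamma=\min(1,\alpha\delta)^2 .$$

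Constants $c,C>0$ depend only on $d$, $\beta$ and any parameters shown as subscripts. They never depend on $N$, $m$, $L$, $\alpha$ or $\delta$.

### 2.2 Outputs and the Network Jacobian

Factor $X_i=B_iR_i$, where $B_i\in\mathbb R^{N\times r}$ has orthonormal columns. For $W\in\mathfrak w$, $U\in\mathrm{SO}(r)$ and $S,\xi\in\mathfrak g$, define

$$\rho_iW=R_iWR_i^\top,\qquad \mathrm{Ad}(U)\xi=U\xi U^\top,\qquad \mathcal T(S)=\int_0^1\mathrm{Ad}(e^{sS})\,ds .$$

The following elementary description is proved in Appendix A.1.

**Theorem 2.1.** *Let $U_{i,l}=e^{\rho_iW_1}\cdots e^{\rho_iW_l}$ and $U_i(\theta)=U_{i,L}$. Then $F_\theta(X_i)=B_iU_i(\theta)R_i$. The derivative of $U_i$ in a direction $h\in\mathfrak w^L$ is $(\mathcal J_\theta h)_iU_i$, where $\mathcal J_\theta:\mathfrak w^L\to\mathfrak g^m$ is given by*

$$(\mathcal J_\theta h)_i=\sum_{l=1}^L\mathrm{Ad}(U_{i,l-1})\,\mathcal T(\rho_iW_l)\,\rho_ih_l. \tag{1}$$

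*If $L<mD/p$, the attainable tuples $(U_1,\dots,U_m)$ form a null set in $\mathrm{SO}(r)^m$.*

Thus the network can only rotate each input within its column space. We call a target *admissible* if it has the form $Y_i=B_iU_i^\star R_i$ with $U_i^\star\in\mathrm{SO}(r)$. The rotations $U_i^\star$ need not be related to one another. When $r=d$, fitting generic admissible targets requires $L\ge m$.

The derivative of the output is $B_i(\mathcal J_\theta h)_iU_iR_i$, whose norm lies between $\beta\|(\mathcal J_\theta h)_i\|$ and $\|(\mathcal J_\theta h)_i\|$. Up to a factor $\beta$, the map $\mathcal J_\theta$ therefore has the same non-zero singular values as the parameter Jacobian of the whole batch, which is the network Jacobian of Ji et al. (2025). We define

$$\kappa(\mathcal J_\theta)^2=\lambda_{\max}(\mathcal J_\theta\mathcal J_\theta^*)\,/\,\lambda_{\min}(\mathcal J_\theta\mathcal J_\theta^*)\in[1,\infty].$$

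## 3 Jacobian Analysis

### 3.1 Conditioning at Large Depth

Our central result is that depth decouples the samples, uniformly over a ball of parameters. The proof is in Appendix A.2.

**Theorem 3.1.** *There are deterministic numbers $k_i\in[\beta^4/D,1]$, depending only on $X_i$ and $\alpha$, such that the following holds with $\mathbf K=\mathrm{diag}(k_1I_D,\dots,k_mI_D)$. Let $\epsilon\in(0,1)$ and suppose that $L\ge C_\epsilon\,m\log^7L/\gamma$. Then, with probability at least $1-1/L$,*

$$\Big\|\frac1L\mathcal J_\theta\mathcal J_\theta^*-\mathbf K\Big\|_2\le\epsilon\qquad\text{for all }\theta\text{ with }\ \|\theta-\theta_0\|^2\le\varrho^2:=\frac{\gamma}{C_\epsilon\log^7L}. \tag{2}$$

*In particular, the choice $\epsilon=\beta^4/(2D)$ gives $\kappa(\mathcal J_\theta)\le2\sqrt D/\beta^2$ on this ball.*

As we will see, this ball contains parameters realising every tuple in $\mathrm{SO}(r)^m$. The late columns of $\mathcal J_\theta$ rotate with the outputs, so we cannot prove (2) by keeping $\mathcal J_\theta$ close to its initial value.

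Instead, we write $\mathcal J_\theta^*\xi$, up to a small error, as the *initial* blocks of the adjoint Jacobian applied to a vector that changes with the layer. The variation of this vector is controlled by the norm of the Jacobian. The initial blocks act almost isometrically on all paths of bounded variation, which controls the norm of the Jacobian in turn. A continuity argument closes the loop.

### 3.2 Near-Identity Initialisation

When $\alpha\le L^{-1/2}$, each layer is the identity plus a branch of size $O(L^{-1/2})$, as in a residual network. The next theorem, proved in Appendix A.3, shows that no amount of depth gives good conditioning in this regime.

**Theorem 3.2.** *Let $\alpha\le L^{-1/2}$ and $d'=d(d+1)/2$. For every depth and every dataset as in Section 2.1, with probability at least $1-C\exp(-cm^{1/d'})$,*

$$\kappa(\mathcal J_{\theta_0})\ge c\exp\!\big(cm^{1/d'}\big).$$

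**Remark 3.3.** If $r=d$ and $\|W_l\|\le1/2$, then (1) and (4) below show that the $l$-th block of $\mathcal J_\theta$ has all its singular values in $[\beta^2\sqrt m/2,\sqrt m]$. In Theorem 3.2, this holds for every block with probability tending to one as $L\to\infty$. Well-conditioned blocks therefore do not imply a bound on $\kappa(\mathcal J_\theta)$.

## 4 Convergence of Gradient Descent

We consider losses $\mathcal L(\theta)=\sum_i\ell_i(U_i(\theta))$ and full-batch gradient descent, $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$.

### 4.1 Exact Interpolation

Let $\mathrm{dist}$ be the geodesic distance on $\mathrm{SO}(r)$ induced by the Frobenius norm. The *geodesic loss* is $\ell_i(U)=\frac12\mathrm{dist}(U,U_i^\star)^2$. It dominates the squared loss, since

$$\|F_\theta(X_i)-Y_i\|\le\mathrm{dist}(U_i(\theta),U_i^\star).$$

Let $\Xi_i\in\mathfrak g$ be a logarithm of $U_i^\star U_i(\theta)^\top$ of minimal norm, so that $\|\Xi_i\|=\mathrm{dist}(U_i(\theta),U_i^\star)$. Away from the cut locus, $\nabla\mathcal L=-\mathcal J_\theta^*\Xi$. On the cut locus we use the same formula, with any choice of minimal logarithm. Our main theorem is proved in Appendix A.4.

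**Theorem 4.1.** *There are constants $C,c_1,c_2>0$, depending only on $d$ and $\beta$, with the following property. Suppose that*

$$L\ge\frac{C\,m\log^7L}{\min(1,\alpha\delta)^2},\qquad\eta=\frac{c_1}{L\log L}.$$

*Then, with probability at least $1-1/L$, simultaneously for all admissible targets, gradient descent on the geodesic loss satisfies*

$$\mathcal L(\theta_t)\le\Big(1-\frac{c_2}{\log L}\Big)^t\mathcal L(\theta_0)\qquad\text{for all }t\ge0 .$$

*Moreover, $\theta_t$ converges to parameters $\theta_\infty$ with $F_{\theta_\infty}(X_i)=Y_i$ for every $i$.*

Every fixed $\alpha>0$ works at sufficient depth. For $\alpha\ge1/\delta$, depth $O(m\log^7m)$ suffices however small $\delta$ is, which matches Theorem 2.1 up to constant and logarithmic factors. The bound on the number of steps grows only logarithmically with depth.

**Remark 4.2.** The admissible targets for $X_i$ lie on the sphere of radius $\|X_i\|$. The network linearised at $\theta_0$ takes values in a tangent plane of this sphere, and so reaches no admissible target other than $F_{\theta_0}(X_i)$. Theorem 4.1 therefore describes training outside the lazy regime.

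### 4.2 Smooth Losses

For a smooth loss, define $\nabla\ell_i(U)\in\mathfrak g$ by $\frac{d}{ds}\ell_i(e^{sH}U)|_{s=0}=\langle\nabla\ell_i(U),H\rangle$. Let $\phi_{i,s}$ be the flow of $\dot U=-\nabla\ell_i(U)U$. This is how sample $i$ would be trained if its output rotation were a free parameter. The next theorem shows that most samples nearly follow this flow. It applies, for example, to cross-entropy after any frozen smooth head, and is proved in Appendix A.5.

**Theorem 4.3.** *Suppose that every $\nabla\ell_i$ is bounded by $b$ and is $b$-Lipschitz. For $T,\epsilon>0$ there is a constant $C_\star=C_{b,T,\epsilon}$ such that, if $L\ge C_\star m\log^7L/\gamma$ and $\eta=1/(C_\star L\log L)$, then with probability at least $1-1/L$,*

$$\frac1m\sum_{i=1}^m\mathrm{dist}\Big(U_i(\theta_t),\ \phi_{i,\,k_i\eta Lt}\big(U_i(\theta_0)\big)\Big)\le\epsilon\qquad\text{for all }t\le\frac T{\eta L}.$$

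The squared loss has saddle points on $\mathrm{SO}(r)$, but few samples start close to their stable sets. This gives the following result, proved in Appendix A.6.

**Theorem 4.4.** *Fix admissible targets and let $\mathcal L(\theta)=\frac12\sum_i\|F_\theta(X_i)-Y_i\|^2$. For $\epsilon>0$ there are constants $C_\epsilon,T_\epsilon$ such that, if $L\ge C_\epsilon m\log^7L/\gamma$ and $\eta=1/(C_\epsilon L\log L)$, then*

$$\frac1m\,\mathbb E\,\mathcal L(\theta_t)\le\epsilon\qquad\text{at }\ t=\lfloor T_\epsilon C_\epsilon\log L\rfloor .$$

We do not prove that the squared loss converges to exactly zero at this depth.

## 5 Conclusion

We have shown that single-head OSA-only networks, with no skip connections or normalisation, can be trained to interpolation on the geodesic loss at fixed width and nearly minimal depth. Orthogonality lets every layer contribute to the gradient, and sufficiently strong attention decorrelates the gradients of different samples. Near-identity initialisation keeps the first property and loses the second.

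Our proof uses the conservation of $X^\top X$ across layers, which multiple heads and nonlinear MLP blocks break. Extending the result to those architectures remains open. So does generalisation, for which a nearly block-diagonal kernel may be a disadvantage (Xiao et al., 2020).

## A Proofs

We first collect some elementary facts. The map $\mathrm{Ad}(U)$ is orthogonal on $\mathfrak g$. We have $\mathrm{Ad}(e^S)=e^{\mathrm{ad}S}$, where $\mathrm{ad}S=[S,\cdot\,]$ is skew-symmetric and $\|\mathrm{ad}S\|_2\le2\|S\|$. Since $\rho_i^*\xi=R_i^\top\xi R_i$,

$$\beta^4I\preceq\rho_i\rho_i^*\preceq I. \tag{3}$$

The exponential is 1-Lipschitz on skew-symmetric operators, so

$$\|\mathcal T(S)\|_2\le1,\qquad\|\mathcal T(S)-\mathcal T(S')\|_2\le\|S-S'\|. \tag{4}$$

Put $\Psi_i(W)=\rho_i^*\mathcal T(\rho_iW)^*$. This is a contraction, and it is 1-Lipschitz in $W$ in operator norm. As $\mathcal T(S)S=S$ and $\mathcal T(0)=I$, we always have $\|\mathcal T(S)\|\ge1$. Hence

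$$\beta^4\le\|\Psi_i(W)\|^2\le D. \tag{5}$$

The *halving tree* is obtained from $\{1,\dots,L\}$ by repeatedly splitting each interval $I$ into nearly equal left and right halves $I^-$ and $I^+$, until singletons remain. It has fewer than $2L$ nodes and at most $3\log L$ generations. We use it as in the classical Rademacher–Menshov argument.

### A.1 Proof of Theorem 2.1

Suppose that $X^{(l-1)}=B_iU_{i,l-1}R_i$, and let $V=B_iU_{i,l-1}$, which has orthonormal columns. Then

$$X^{(l)}=\exp\big(V(\rho_iW_l)V^\top\big)VR_i=Ve^{\rho_iW_l}R_i,$$

and the first claim follows by induction. The derivative of $e^S$ in the direction $H$ is $(\mathcal T(S)H)e^S$, so the product rule gives (1). Finally, the image of a smooth map from $\mathbb R^{Lp}$ to a manifold of dimension $mD>Lp$ is null. ∎

### A.2 Proof of Theorem 3.1

We use three lemmas. The first shows that the rotations of two samples decorrelate, although they are driven by the same weights. Let $W=\alpha Z$ be an initial weight, and for a linear operator $Q$ on $\mathfrak g$ define

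$$\mathcal M_{ij}Q=\mathbb E\big[\mathrm{Ad}(e^{\rho_iW})\,Q\,\mathrm{Ad}(e^{\rho_jW})^*\big].$$

**Lemma A.1.**

*(a) If $\pi$ is a finite-dimensional orthogonal representation of $\mathrm{SO}(r)$ with no non-zero invariant vector, then $\|\mathbb E\,\pi(e^{\rho_iW})\|_2\le1-c_\pi\gamma$.*

*(b) If $i\neq j$, then $\|\mathcal M_{ij}Q\|\le(1-c\gamma)\|Q\|$ for all $Q$. If $i=j$, the same holds for all traceless symmetric $Q$.*

*Proof.* Each operator in question has the form $\mathcal M=\mathbb E\exp(\alpha\mathcal A(Z))$, where $\mathcal A(Z)$ is skew-symmetric and linear in $Z$. Write $Z=s\Omega$, where $\Omega$ is uniform on the unit sphere and independent of $s=\|Z\|$, and let $\chi(t)=\mathbb E\cos(ts)$. The symmetry $Z\mapsto-Z$ gives

$$\mathcal M=\mathbb E\,\chi\big(\alpha|\mathcal A(\Omega)|\big),\qquad|\mathcal A|=(-\mathcal A^2)^{1/2}.$$

Near zero, $\chi(t)=1-pt^2/2+O(t^4)$. Since $s$ has a density, $|\chi(t)|<1$ for $t\ne0$, and $\chi(t)\to0$ as $t\to\infty$. Therefore $|\chi(t)|\le1-c\min(1,t^2)$. As $\mathcal M$ is symmetric,

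$$\|\mathcal M\|_2\le1-c\min_{\|Q\|=1}\mathcal E(Q),\qquad\mathcal E(Q)=\mathbb E\big\langle Q,\min\big(1,\alpha^2|\mathcal A(\Omega)|^2\big)Q\big\rangle. \tag{6}$$

Let $\mathcal E_0(Q)=\mathbb E\|\mathcal A(\Omega)Q\|^2$. If $\|\mathcal A(\Omega)\|_2\le a$ for all $\Omega$, with $a\ge1$, then

$$\mathcal E(Q)\ge\min(\alpha^2,a^{-2})\,\mathcal E_0(Q)\ge a^{-2}\gamma\,\mathcal E_0(Q). \tag{7}$$

For (a), take $\mathcal A(Z)=d\pi(\rho_iZ)$ and an orthonormal basis $(S_k)$ of $\mathfrak g$. By (3),

$$\mathcal E_0(Q)\ge\frac{\beta^4}p\sum_k\|d\pi(S_k)Q\|^2\ge c_\pi\|Q\|^2. \tag{8}$$

The last step holds because $\mathrm{SO}(r)$ is connected, so a vector annihilated by every $d\pi(S_k)$ is invariant. Equations (6)–(8) prove (a).

Now let $\pi$ be conjugation by $\mathrm{Ad}$ on traceless symmetric operators. The eigenspaces of an invariant operator are ideals of $\mathfrak g$. Since $\mathfrak g$ is simple, such an operator is scalar, and hence zero. Thus (a) gives the case $i=j$ of (b).

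For $i\ne j$, we have $\mathcal A(\Omega)Q=AQ-QA'$, where $A=\mathrm{ad}(\rho_i\Omega)$ and $A'=\mathrm{ad}(\rho_j\Omega)$. Fix $Q$ with $\|Q\|=1$. By (6), it suffices to show that $\mathcal E(Q)\ge c\gamma$.

*Step 1: we may assume that $Q$ is well-conditioned.* Skew-symmetry gives

$$[A,QQ^*]=(AQ-QA')Q^*+Q(AQ-QA')^*.$$

Applying (8) to the traceless symmetric operator $QQ^*-I/D$, we obtain $\|QQ^*-I/D\|^2\le C\mathcal E_0(Q)$. So either $\mathcal E_0(Q)\ge c$, in which case (7) finishes the proof, or $\sigma_{\min}(Q)^2\ge1/(2D)$. We assume the latter.

*Step 2: reduction to eigenvalues.* Let $\lambda_1\ge\dots\ge\lambda_D$ and $\lambda'_1\ge\dots\ge\lambda_D'$ be the eigenvalues of the Hermitian operators $\sqrt{-1}\,A$ and $\sqrt{-1}\,A'$, with orthonormal eigenvectors $u_a$ and $u_b'$. Then

$$\mathcal E(Q)=\mathbb E\sum_{a,b}\min\big(1,\alpha^2(\lambda_a-\lambda_b')^2\big)\,|u_a^*Qu_b'|^2 .$$

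Let $g(\Omega)=\max_k|\lambda_k-\lambda_k'|$. If $\lambda_k-\lambda_k'=g$, then $\lambda_a-\lambda_b'\ge g$ whenever $a\le k\le b$. By counting dimensions, $Q$ maps some unit vector of $\mathrm{span}(u_b':b\ge k)$ into $\mathrm{span}(u_a:a\le k)$. Therefore

$$\sum_{a\le k\le b}|u_a^*Qu'_b|^2\ge\sigma_{\min}(Q)^2.$$

If $\lambda'_k-\lambda_k=g$, the same argument applies with $b\le k\le a$. We conclude that

$$\mathcal E(Q)\ge\frac1{2D}\,\mathbb E\min\big(1,\alpha g(\Omega)\big)^2. \tag{9}$$

*Step 3: the eigenvalues detect the Gram matrix.* Put $\Delta=G_i-G_j$ and $\Gamma=G_i+G_j$, and consider the quadratic form

$$q(\Omega)=\|\rho_i\Omega\|^2-\|\rho_j\Omega\|^2=\mathrm{tr}(\Omega^\top\Delta\,\Omega\,\Gamma).$$

The Killing form of $\mathfrak{so}(r)$ gives $\|\mathrm{ad}S\|^2=(r-2)\|S\|^2$. All the eigenvalues lie in $[-2,2]$, so

$$(r-2)|q(\Omega)|=\Big|\sum_k(\lambda_k^2-\lambda_k'^2)\Big|\le4D\,g(\Omega).$$

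Let $\bar q$ be the maximum of $|q|$ on the unit sphere. Work in an orthonormal eigenbasis $(e_k)$ of $\Gamma$, ordered so that $\Gamma_{11},\Gamma_{22},\Gamma_{33}\in[\beta^2,2]$. This is possible because $r\ge3$. For $k\le3$ and a unit vector $x\perp e_k$, evaluating $q$ at $xe_k^\top-e_kx^\top$ gives

$$\big|\Gamma_{kk}\,x^\top\Delta x+\Delta_{kk}\,x^\top\Gamma x\big|\le2\bar q. \tag{10}$$

Taking $x=e_a$ shows that $|\Delta_{aa}/\Gamma_{aa}+\Delta_{kk}/\Gamma_{kk}|\le C\bar q$ for distinct $a,k\le3$. These three inequalities imply $|\Delta_{kk}|\le C\bar q$ for $k\le3$. By (10), the restriction of the form $\Delta$ to $e_k^\perp$ then has norm at most $C\bar q$. Every pair of indices omits some $k\le3$, so every entry of $\Delta$ is bounded by $C\bar q$. Hence $\bar q\ge c\delta$.

By equivalence of norms on quadratic forms, $\mathbb Eq(\Omega)^2\ge c\bar q^2$. Since $|q|\le\bar q$, it follows that $|q(\Omega)|\ge c\bar q$ with probability at least $c$. Thus $\mathbb P(g(\Omega)\ge c\delta)\ge c$, and (9) gives $\mathcal E(Q)\ge c\gamma$. ∎

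A superscript $0$ will denote a value at $\theta_0$. Define $\Phi_l:\mathfrak g^m\to\mathfrak w$ by

$$\Phi_l\xi=\sum_i\Psi_i(W_l^0)\,\mathrm{Ad}(U^0_{i,l-1})^*\xi_i,$$

so that $\Phi_l\xi=(\mathcal J_{\theta_0}^*\xi)_l$. In orthonormal coordinates, $\Phi_l$ is a $p\times mD$ matrix whose columns have norm at most one. It is adapted to $\mathcal F_l=\sigma(W_1^0,\dots,W_l^0)$. We define $k_i=\mathbb E\|\Psi_i(W)\|^2/D$, which lies in $[\beta^4/D,1]$ by (5).

**Lemma A.2.** *Suppose that $mD\le L$ and let $\tau=\lceil C\log L/\gamma\rceil$. For every $l\ge\tau$, almost surely,*

$$\big\|\mathbb E[\Phi_l^*\Phi_l\mid\mathcal F_{l-\tau}]-\mathbf K\big\|_2\le1/L.$$

*Proof.* Let $Q_{ij}=\mathbb E[\Psi_i(W)^*\Psi_j(W)]$, so that $\|Q_{ij}\|\le\sqrt D$. By independence of the layers, the $(i,j)$ block of the conditional expectation is

$$\mathrm{Ad}(U^0_{i,l-\tau})\,\big(\mathcal M_{ij}^{\tau-1}Q_{ij}\big)\,\mathrm{Ad}(U^0_{j,l-\tau})^*.$$

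The operator $Q_{ii}-k_iI$ is traceless and symmetric, and $\mathcal M_{ii}I=I$. By Lemma A.1(b), the total error has operator norm at most $m\sqrt D(1-c\gamma)^{\tau-1}\le1/L$. ∎

The third lemma is the restricted isometry theorem for paths. Let $\mathcal V_M$ be the set of sequences $v=(v_1,\dots,v_L)$ in the Euclidean unit ball of $\mathbb R^n$ such that

$$\sum_j\|v_{b_j}-v_{a_j}\|_1^2\le M\qquad\text{whenever }a_1\le b_1\le a_2\le b_2\le\cdots,$$

where $\|\cdot\|_1$ is the $\ell^1$ norm.

**Lemma A.3.** *Let $\epsilon\in(0,1/2]$, let $M\ge n$ and let $\tau\ge1$ be an integer. Let $\Phi_1,\dots,\Phi_L$ be random matrices adapted to a filtration $(\mathcal F_l)$, each with $n$ columns of norm at most one. Suppose that, for a deterministic matrix $0\preceq\mathbf K\preceq I$,*

$$\big\|\mathbb E[\Phi_l^*\Phi_l\mid\mathcal F_{l-\tau}]-\mathbf K\big\|_2\le\epsilon\qquad\text{almost surely, for all }l\ge\tau.$$

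*If $L\ge C_\epsilon\tau M\log^6L$, then with probability at least $1-1/L$,*

$$\sup_{v\in\mathcal V_M}\Big|\sum_{l=1}^L\big(\|\Phi_lv_l\|^2-\langle v_l,\mathbf Kv_l\rangle\big)\Big|\le C\epsilon L .$$

*Here $C$ is absolute and $C_\epsilon$ depends only on $\epsilon$.*

*Proof.* By increasing $C_\epsilon$, we may assume that $n,\tau\le L$ and that $L$ is large.

*Step 1: sparse approximation.* We claim that for every $u>0$ there is a deterministic finite set of paths $\mathcal N_u$, with

$$\log|\mathcal N_u|\le\frac{CM\log^5L}{\epsilon^2u^2}, \tag{11}$$

which has the following property. For each $v\in\mathcal V_M$ there is a random path $w\in\mathcal N_u$ such that, for every $l$ and every fixed matrix $\Phi$ with columns of norm at most one,

$$\mathbb P_w\big(\|\Phi(w_l-v_l)\|>\epsilon u\big)\le L^{-3}. \tag{12}$$

For the root of the halving tree set $\Delta_I=v_1$. For any other node $I$, with parent $I'$, set $\Delta_I=v_{\min I}-v_{\min I'}$. Then $v_l=\sum_{I\ni l}\Delta_I$. Within one generation, the non-zero increments are taken over disjoint intervals. Also $\|v_1\|_1^2\le n\le M$. Hence

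$$\sum_I\|\Delta_I\|_1^2\le3M\log L.$$

Fix $a>0$. If $\|\Delta_I\|_1\le a$, put $\hat\Delta_I=0$. Otherwise let $n_I=\lceil\|\Delta_I\|_1^2/a^2\rceil$ and put

$$\hat\Delta_I=\frac a{\sqrt{n_I}}\sum_{s=1}^{n_I}\zeta_s,$$

where the $\zeta_s\in\{0,\pm e_1,\dots,\pm e_n\}$ are i.i.d. with mean $\Delta_I/(a\sqrt{n_I})$. Such a distribution exists because this mean has $\ell^1$ norm at most one. Set $w_l=\sum_{I\ni l}\hat\Delta_I$.

The path $w$ is determined by the list of pairs $(I,\zeta_s)$. This list has length $\sum n_I\le6M\log L/a^2$, and each entry has at most $2L(2n+1)$ possible values. So $w$ lies in a set that does not depend on $v$ and has log-cardinality at most $CM\log^2L/a^2$.

We now use the inequality of McDiarmid (1989): a function of independent variables, which changes by at most $c_s$ when the $s$-th variable changes, exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum c_s^2)$. For a sampled node, $\|\Phi(\hat\Delta_I-\Delta_I)\|$ has second moment at most $a^2$, and $c_s=2a/\sqrt{n_I}$. It therefore exceeds $a(1+\sqrt{8\log L})$ with probability at most $L^{-4}$. For the other nodes it is at most $a$.

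Summing over the nodes that contain $l$, we get $\|\Phi(w_l-v_l)\|\le Ca\log^{3/2}L$ outside an event of probability $L^{-3}$. The choice $a=\epsilon u/(C\log^{3/2}L)$ proves (11) and (12).

*Step 2: counting large values.* Let $\mu_l$ be the conditional law of $\Phi_l$ given $\mathcal F_{l-\tau}$. For any path $v$, define

$$A_v(u)=\sum_{l\ge\tau}\mathbf 1\{\|\Phi_lv_l\|>u\},\qquad\bar A_v(u)=\sum_{l\ge\tau}\mu_l\{\Phi:\|\Phi v_l\|>u\}.$$

Fix a deterministic path $w$, and call the corresponding summands $y_l$ and $\bar y_l$. For $\lambda=\pm\epsilon$,

$$\mathbb E[e^{\lambda y_l}\mid\mathcal F_{l-\tau}]\le e^{(\lambda+\epsilon^2)\bar y_l}.$$

Along each residue class modulo $\tau$, the variable $\exp\sum_l(\lambda y_l-(\lambda+\epsilon^2)\bar y_l)$ therefore has mean at most one. Applying Markov's inequality and summing over the classes gives

$$|A_w(u)-\bar A_w(u)|\le\epsilon\bar A_w(u)+\tau x/\epsilon \tag{13}$$

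with probability at least $1-2\tau e^{-x}$.

Let $\mathcal U$ be the set of levels $\epsilon(1+\epsilon)^j\le2\sqrt n$ with $j\ge0$, so that $|\mathcal U|\le C_\epsilon\log L$. Put $x_u=\log(2\tau L|\mathcal U||\mathcal N_u|)$. By (11) and $u^2\le4M$,

$$u^2x_u\le C_\epsilon M\log^5L. \tag{14}$$

With probability at least $1-1/L$, inequality (13) holds with $x=x_u$ for all $u\in\mathcal U$ and $w\in\mathcal N_u$. Fix such an outcome and any $v\in\mathcal V_M$. By (12),

$$A_v((1+\epsilon)u)-L^{-2}\le\mathbb E_wA_w(u)\le A_v((1-\epsilon)u)+L^{-2}.$$

The same holds for $\bar A$, by Fubini's theorem. Averaging (13) over $w$ therefore gives

$$\begin{aligned}A_v((1+\epsilon)u)&\le(1+\epsilon)\bar A_v((1-\epsilon)u)+2\tau x_u/\epsilon,\\(1-\epsilon)\bar A_v((1+\epsilon)u)&\le A_v((1-\epsilon)u)+2\tau x_u/\epsilon.\end{aligned} \tag{15}$$

*Step 3: summing over levels.* Let $\omega_u=((1+\epsilon)^2-1)u^2$. For $0\le z\le2\sqrt n$, telescoping gives

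$$z^2-\epsilon^2\le\sum_{u\in\mathcal U}\omega_u\mathbf 1\{z>u\}\le(1+\epsilon)^2z^2 .$$

Since $\|\Phi v_l\|\le\sqrt n$, this applies to $z=\|\Phi v_l\|/(1\pm\epsilon)$. Put

$$\Sigma=\sum_{l\ge\tau}\|\Phi_lv_l\|^2,\qquad\bar\Sigma=\sum_{l\ge\tau}\int\|\Phi v_l\|^2\,d\mu_l\le2L.$$

Multiplying (15) by $\omega_u$, summing over $u$ and using (14), we obtain

$$|\Sigma-\bar\Sigma|\le C\epsilon L+C_\epsilon\tau M\log^6L.$$

By hypothesis, $\bar\Sigma$ is within $\epsilon L$ of $\sum_{l\ge\tau}\langle v_l,\mathbf Kv_l\rangle$. The layers $l<\tau$ contribute an error of at most $\tau n$. The lower bound on $L$, with a large enough constant, absorbs the remaining terms. ∎

*Proof of Theorem 3.1.* Let $\epsilon'$ be a small absolute multiple of $\epsilon$, and let $C'$ be the constant $C_{\epsilon'}$ of Lemma A.3. Take $\tau$ from Lemma A.2, and set

$$n=mD,\qquad M=\frac{L}{C'\tau\log^6L}.$$

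If the constant in the theorem is large enough, then

$$M\ge n,\qquad1/L\le\epsilon',\qquad12DL\varrho^2\le M,\qquad\sqrt m\,\varrho\le\epsilon'\sqrt L.$$

We work on the event of Lemma A.3. Let $\Lambda(s)=\max_{\|\theta-\theta_0\|\le s}\|\mathcal J_\theta\|_2^2$.

*Claim.* If $s=0$, or if $s\le\varrho$ and $\Lambda(s)\le3L$, then the estimate in (2) holds on the ball of radius $s$. In particular, $\Lambda(s)\le2L$.

The claim implies the theorem. Indeed, $\Lambda$ is continuous, satisfies $\Lambda(0)\le2L$, and takes no value in $(2L,3L]$ on $[0,\varrho]$. Hence $\Lambda(\varrho)\le2L$, and the claim applies with $s=\varrho$.

To prove the claim, fix $\theta$ in the ball of radius $s$ and a unit vector $\xi\in\mathfrak g^m$. Define a path by

$$v_{l,i}=\mathrm{Ad}\big(U^0_{i,l-1}U_{i,l-1}^\top\big)\xi_i .$$

Then $\|v_{l,i}\|=\|\xi_i\|$, so $\|v_l\|=1$ and $\langle v_l,\mathbf Kv_l\rangle=\langle\xi,\mathbf K\xi\rangle$. Moreover,

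$$(\mathcal J_\theta^*\xi)_l-\Phi_lv_l=\sum_i\big(\Psi_i(W_l)-\Psi_i(W_l^0)\big)\mathrm{Ad}(U_{i,l-1})^*\xi_i,$$

which has norm at most $\sqrt m\,\|W_l-W_l^0\|$. Consequently,

$$\big\|\mathcal J_\theta^*\xi-(\Phi_lv_l)_l\big\|\le\sqrt m\,\varrho\le\epsilon'\sqrt L. \tag{16}$$

We next show that $v\in\mathcal V_M$. This is clear if $s=0$, since the path is then constant. Otherwise, take $a<b$. Let $\theta'$ agree with $\theta$ on the layers $a,\dots,b-1$ and with $\theta_0$ elsewhere. Then

$$\big\|U^0_{i,b-1}U_{i,b-1}^\top-U^0_{i,a-1}U_{i,a-1}^\top\big\|=\|U_i(\theta')-U_i(\theta_0)\|.$$

Indeed, by orthogonal invariance, both sides equal the Frobenius distance between the products $e^{\rho_iW_a}\cdots e^{\rho_iW_{b-1}}$ at $\theta$ and at $\theta_0$.

The segment from $\theta_0$ to $\theta'$ lies in the ball of radius $s$. Using $\|\mathrm{Ad}(U)-\mathrm{Ad}(U')\|_2\le2\|U-U'\|$, then Cauchy–Schwarz, and then integrating (1) along this segment, we get

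$$\|v_b-v_a\|_1^2\le4D\Big(\sum_i\|\xi_i\|\,\|U_i(\theta')-U_i(\theta_0)\|\Big)^2\le4D\,\Lambda(s)\sum_{l=a}^{b-1}\|W_l-W_l^0\|^2 .$$

The sum of these bounds over non-overlapping intervals is at most $12DL\varrho^2\le M$. So $v\in\mathcal V_M$.

Lemma A.3 and (16) now give

$$\big|\,\|\mathcal J_\theta^*\xi\|^2-L\langle\xi,\mathbf K\xi\rangle\big|\le C\epsilon'L\le\epsilon L.$$

Since $\xi$ was an arbitrary unit vector, the claim follows. ∎

### A.3 Proof of Theorem 3.2

By (5), the first diagonal block of $\mathcal J_{\theta_0}\mathcal J_{\theta_0}^*$ has trace at least $\beta^4L$. Hence $\lambda_{\max}\ge\beta^4L/D$. By Markov's inequality, it suffices to prove that $\mathbb E\lambda_{\min}\le CL\exp(-cm^{1/d'})$. We may assume that $m$ is large, since otherwise the theorem holds by the choice of constants.

Let $\Pi(G)=e^{W_1G}\cdots e^{W_LG}$, and let $\Pi'(G):\mathfrak w^L\to\mathbb R^{d\times d}$ be its derivative with respect to $\theta$ at $\theta_0$. The identity $e^{\rho_iW}R_i=R_ie^{WG_i}$ gives $U_iR_i=R_i\Pi(G_i)$. Differentiating, we obtain

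$$\beta\,\|(\mathcal J_{\theta_0}h)_i\|\le\|\Pi'(G_i)h\|. \tag{17}$$

Fix $\|G\|_2\le1$ and $z\in\mathbb C$ with $|z|=2$. Since $\mathbb EW=0$ and $\alpha\le1$, expanding the exponential gives

$$\big\|\mathbb E\,e^{zWG}(e^{zWG})^*\big\|_2\le1+C\alpha^2.$$

Each partial derivative of $e^{zWG}$ with respect to $W$ has second moment at most $C$. For independent random $d\times d$ matrices, successive conditioning gives $\mathbb E\|A_1\cdots A_L\|^2\le d\prod_l\|\mathbb EA_lA_l^*\|_2$. Applying this to each of the $Lp$ partial derivatives of $\Pi(zG)$ yields

$$\mathbb E\|\Pi'(zG)\|^2\le CL(1+C\alpha^2)^L\le CL.$$

Expand $\Pi'(G)=\sum_jP_j(G)$ into homogeneous polynomials in $G$. Parseval's identity on the circle $|z|=2$ gives $\sum_j4^j\,\mathbb E\|P_j(G)\|^2\le CL$. By Cauchy–Schwarz,

$$\mathbb E\Big\|\sum_{j>k}P_j(G)\Big\|^2\le CL\,4^{-k}. \tag{18}$$

For each $h$, the matrix $\sum_{j\le k}P_j(G)h$ is a polynomial of degree at most $k$ in the $d'$ entries of the symmetric matrix $G$. It has at most $d^2(k+1)^{d'}$ coefficients, each linear in $h$. For $k=\lfloor cm^{1/d'}\rfloor$, it therefore vanishes identically for all $h$ in a subspace of codimension less than $mD$.

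Restricting to this subspace, the min-max principle with (17) and (18) gives

$$\mathbb E\lambda_{\min}\le CmL4^{-k}\le CL\exp(-cm^{1/d'}).\qquad∎$$

### A.4 Proof of Theorem 4.1

The metric on $\mathrm{SO}(r)$ is bi-invariant, and (4) implies

$$\mathrm{dist}(e^S,e^{S'})\le\|S-S'\|. \tag{19}$$

Also, if $\dot U(s)=\omega(s)U(s)$, then the curve $e^{(1-s)\omega(0)}U(s)$ has speed $\|\omega(s)-\omega(0)\|$. Hence

$$\mathrm{dist}\big(U(1),e^{\omega(0)}U(0)\big)\le\int_0^1\|\omega(s)-\omega(0)\|\,ds. \tag{20}$$

The next lemma bounds the second-order error of a step, summed over all samples, without losing a factor of $m$.

**Lemma A.4.** *Suppose that $m\le L$ and that $\|\mathcal J\|_2^2\le2L$ on the segment from $\theta$ to $\theta+h$. Then*

$$\sum_i\mathrm{dist}\Big(U_i(\theta+h),\ e^{(\mathcal J_\theta h)_i}U_i(\theta)\Big)\le CL\log L\,\|h\|^2 .$$

*Proof.* Let $\omega_i(s)=(\mathcal J_{\theta+sh}h)_i=\sum_la_{il}(s)$, where $a_{il}$ is the $l$-th term in (1). The derivative of $U_{i,l-1}$ along the segment is $(\sum_{k<l}a_{ik})U_{i,l-1}$. By (4), it follows that

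$$\dot a_{il}=\sum_{k<l}[a_{ik},a_{il}]+e_{il},\qquad\|e_{il}\|\le\|h_l\|^2.$$

For each pair $k<l$ there is exactly one node $I$ of the halving tree with $k\in I^-$ and $l\in I^+$. Write $h_I$ for $h$ with the layers outside $I$ set to zero, and $\mathcal J=\mathcal J_{\theta+sh}$. Then

$$\sum_{k<l}[a_{ik},a_{il}]=\sum_I\big[(\mathcal Jh_{I^-})_i,(\mathcal Jh_{I^+})_i\big].$$

Cauchy–Schwarz over $i$ gives

$$\sum_i\|\dot\omega_i\|\le2\sum_I\|\mathcal Jh_{I^-}\|\,\|\mathcal Jh_{I^+}\|+m\|h\|^2\le2L\sum_I\|h_I\|^2+m\|h\|^2 .$$

Each layer belongs to at most $3\log L$ nodes, so this is at most $CL\log L\,\|h\|^2$. The lemma follows from (20). ∎

We finish with a standard path-length argument (see Oymak and Soltanolkotabi, 2019). Let $\lambda=\beta^4/(2D)$, and work on the event of Theorem 3.1 with $\epsilon=\lambda$. This event does not depend on the targets. On the ball of radius $\varrho$,

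$$\lambda L\,I\preceq\mathcal J_\theta\mathcal J_\theta^*\preceq2L\,I.$$

Suppose that $\theta$ and $\theta+h$ lie in the ball, where $h=\eta\mathcal J_\theta^*\Xi$. Each geodesic loss is $C$-Lipschitz, and $\mathcal L(\theta)=\frac12\|\Xi\|^2$. Lemma A.4 and (19) give

$$\begin{aligned}\mathcal L(\theta+h)&\le\tfrac12\|\mathcal J_\theta h-\Xi\|^2+CL\log L\,\|h\|^2\\&\le\mathcal L(\theta)-\eta\,(1-C'\eta L\log L)\,\|\mathcal J_\theta^*\Xi\|^2 .\end{aligned}$$

Choose $c_1\le1/(2C')$. Since $\|\mathcal J_\theta^*\Xi\|^2\ge2\lambda L\,\mathcal L(\theta)$,

$$\mathcal L(\theta+h)\le(1-\eta\lambda L)\,\mathcal L(\theta). \tag{21}$$

Now suppose that $\theta_0,\dots,\theta_t$ lie in the ball. For $s\le t$, inequality (21) gives

$$\|\theta_{s+1}-\theta_s\|\le2\eta\sqrt{L\,\mathcal L(\theta_0)}\,(1-\eta\lambda L)^{s/2}.$$

Since $\mathrm{SO}(r)$ is compact, $\mathcal L(\theta_0)\le Cm$. Therefore

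$$\sum_{s\le t}\|\theta_{s+1}-\theta_s\|\le\frac4\lambda\sqrt{\frac{\mathcal L(\theta_0)}L}\le C\sqrt{\frac mL}\le\varrho,$$

provided that the constant in the depth condition is large enough. Thus $\theta_{t+1}$ also lies in the ball.

By induction, (21) holds at every step, which proves the rate with $c_2=c_1\lambda$. The path has finite length, so it converges, and the loss at its limit is zero. ∎

### A.5 Proof of Theorem 4.3

Work on the event of Theorem 3.1, with an accuracy $\epsilon'$ to be chosen. Let $\nu=\eta L$ and $g_t=(\nabla\ell_i(U_i(\theta_t)))_i$, so that $\|g_t\|\le b\sqrt m$.

While $\theta_t$ lies in the ball of radius $\varrho$, the step $h_t=-\eta\mathcal J_{\theta_t}^*g_t$ has norm at most $\eta b\sqrt{2Lm}$. The first $T/\nu$ steps therefore have total length at most $Tb\sqrt{2m/L}$. For large $C_\star$ this is at most $\varrho$, so by induction these iterates stay in the ball.

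We compare one step of gradient descent with the flow. By Lemma A.4,

$$\frac1m\sum_i\mathrm{dist}\Big(U_i(\theta_{t+1}),\,e^{(\mathcal J_{\theta_t}h_t)_i}U_i(\theta_t)\Big)\le Cb^2\nu^2\log L.$$

By (2) and Cauchy–Schwarz,

$$\frac1m\sum_i\big\|(\mathcal J_{\theta_t}h_t)_i+\nu k_ig_{t,i}\big\|\le\nu\epsilon'b.$$

By (20), for every $U$,

$$\mathrm{dist}\big(e^{-\nu k_i\nabla\ell_i(U)}U,\ \phi_{i,k_i\nu}(U)\big)\le b^2\nu^2.$$

For two solutions $U(s)$ and $U'(s)$ of the flow, the curve $U^\top U'$ has speed $\|\nabla\ell_i(U)-\nabla\ell_i(U')\|\le b\,\mathrm{dist}(U,U')$. By Grönwall's inequality, $\phi_{i,s}$ is $e^{bs}$-Lipschitz.

Let $E_t$ denote the average distance in the statement. Combining these estimates with (19) gives

$$E_0=0,\qquad E_{t+1}\le e^{b\nu}E_t+\nu\,(b\epsilon'+Cb^2\nu\log L).$$

As $\nu\log L=1/C_\star$, we get $E_t\le Te^{bT}(b\epsilon'+Cb^2/C_\star)$ for $t\le T/\nu$. Choosing $\epsilon'$ small and then $C_\star$ large completes the proof. ∎

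### A.6 Proof of Theorem 4.4

It suffices to prove the bound with $C\epsilon$ in place of $\epsilon$. Fix $i$, and put $P=R_iR_i^\top$ and $V=(U_i^\star)^\top U$. Then

$$\ell_i(U)=\mathrm{tr}\big(P(I-V)\big),\qquad\nabla\ell_i(U)=\tfrac12\big(UP(U_i^\star)^\top-U_i^\star PU^\top\big).$$

This loss is bounded by $C$ and satisfies the assumption of Theorem 4.3 with $b=C$. Its flow is $\dot V=\frac12(P-VPV)$.

Let $\psi(V)=\det((I+V)/2)\in[0,1]$. Along the flow, wherever $\psi>0$,

$$\frac d{ds}\log\psi=\tfrac12\mathrm{tr}\big(P(I-V^2)(I+V)^{-1}\big)=\tfrac12\ell_i .$$

Since $\psi\le1$ and $\ell_i$ is non-increasing along the flow,

$$\ell_i(\phi_{i,s}(U))\le\frac2s\log\frac1{\psi(V)}. \tag{22}$$

We next show that $\psi$ is rarely small at initialisation. It is a non-zero polynomial on the connected group $\mathrm{SO}(r)$, so it is positive almost everywhere for Haar measure. Choose $k=k(\epsilon,r)$ such that $(1-\psi)^k$ has Haar mean at most $\epsilon$, and let

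$$f(U)=\big(1-\psi((U_i^\star)^\top U)\big)^k.$$

This function is bounded by one and is a polynomial of degree at most $rk$. Right translation acts orthogonally, for the $L^2$ inner product, on the finite-dimensional space of such polynomials. The mean-zero subspace has no non-zero invariant vector. By Lemma A.1(a) and equivalence of norms on this space,

$$\mathbb Ef(U_i(\theta_0))\le\epsilon+C_k(1-c_k\gamma)^L\le2\epsilon,$$

because $\gamma L\ge C_\epsilon$ can be made large. Now $f\ge1/2$ wherever $\psi\le1/(2k)$. The initial value of $\psi$ therefore exceeds $1/(2k)$ with probability at least $1-4\epsilon$.

Apply Theorem 4.3 with a horizon $T\ge2$, and let $t=\lfloor T/(\eta L)\rfloor$. Then $k_i\eta Lt\ge cT$. The losses are bounded and Lipschitz, so (22) gives

$$\frac1m\,\mathbb E\,\mathcal L(\theta_t)\le\frac{C\log(2k)}T+C\epsilon+\frac CL .$$

Choosing $T=T_\epsilon$ large, and then $C_\epsilon$ large, makes the right-hand side at most $C\epsilon$. ∎
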